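\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cv}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ncov}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight and Improved Rates for $\ell_1$-Multicalibration\\ with Convex Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\ell_1$-multicalibration with respect to bounded Lipschitz convex functions on $[0,1]^d$. For this class, Ghuge, Muthukumar and Singla (2025) state an online rate of $\tO(T^{-1/3}+T^{-2/(d+4)})$. We show that the minimax online rate is $\Theta(T^{-2/d})$ for every $d\ge6$. For $d\le5$ it lies between $\widetilde\Omega(T^{-(d+3)/(3d+5)})$ and $O(T^{-0.34})$. Thus $T^{-1/3}$ is the right rate in dimension six and in no other.

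For learning a multicalibrated predictor from $T$ independent samples, we determine the exponent in every dimension: it is $\min\{\frac{d+3}{3d+7},\frac2d\}$. The first term is not determined by the growth of covering numbers. It comes from a geometric fact: mixtures of signed convex functions can order about $\gamma^{-(d+1)/2}$ points with margin $\gamma$, and no more. The same term limits every online analysis that pays $\sqrt{m/T}$ for using $m$ forecast values.
\end{abstract}

\section{Introduction}

A forecaster is \emph{calibrated} if, among the rounds on which it announces $p$, the outcomes average to about $p$ \citep{FV98}. \emph{Multicalibration} \citep{HKRR18} asks that this remain true when the rounds are reweighted by any function $h$ of the context from a given class of groups. For a finite class, the online $\ell_1$-multicalibration error after $T$ rounds can be made $\tO(T^{-1/3})$ \citep{NRRX25,GMS25}. This is optimal for suitable classes that grow with $T$ \citep{CLNR26a}, but such lower bounds do not give the rate of a class that is fixed in advance.

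\citet{GMS25} extend their guarantee to infinite classes by covering. Their nonparametric application is the class of bounded Lipschitz convex functions on $[0,1]^d$. For it they state the rate $\tO(T^{-1/3}+T^{-2/(d+4)})$, in which the curse of dimensionality begins at $d=3$.\footnote{Their calculation uses the estimate $O(\beta^{-d/2})$ of \citet{B76} for the size of a $\beta$-cover, whereas it bounds the logarithm of that size. Our upper bounds do not use this calculation, and they imply the stated rate.} This leads to the question we address.

\begin{quote}
\emph{How fast can convex groups be multicalibrated? Do covering numbers determine the answer?}
\end{quote}

We find the optimal exponent against an adversary for $d\ge6$, and for learning from samples in all dimensions. In low dimension, the main obstacle is that convex groups force the forecaster to use many distinct values, each of which collects noise.

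\subsection{Online and Batch Multicalibration}

Let $\X=[0,1]^d$. Let $\Cv_d$ be the class of convex functions $h:\X\to[-1,1]$ that are $1$-Lipschitz in the Euclidean norm. Other fixed bounds on the range and the Lipschitz constant affect only constant factors. Constants $c,C>0$ and asymptotic notation may depend on $d$, and a tilde hides powers of $\log T$.

In round $t\in[T]$ of the online problem, an adversary who knows the past picks $x_t\in\X$ and $y_t\in[0,1]$. The forecaster sees $x_t$, draws a forecast $p_t\in[0,1]$, and then sees $y_t$. In the batch problem, a learner receives $T$ independent samples from an unknown law $P$ on $\X\times[0,1]$. It returns a predictor $Q$, which assigns to each context a distribution on a finite set $G\subset[0,1]$.

\begin{definition}[$\ell_1$-Multicalibration Error]
The errors of a transcript $\pi_T$ and of a predictor $Q$ are
\begin{align*}
K(\pi_T)&=\sup_{h\in\Cv_d}\ \frac1T\sum_{v}\Big|\sum_{t:\,p_t=v}h(x_t)(y_t-v)\Big|,\\
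K(Q,P)&=\sup_{h\in\Cv_d}\ \sum_{v\in G}\Big|\E_{(x,y)\sim P,\ p\sim Q(x)}\big[h(x)(y-v)\,\I\{p=v\}\big]\Big|.
\end{align*}
We write $V_T^{\rm on}(d)$ and $V_T^{\rm batch}(d)$ for the minimax values of their expectations.
\end{definition}

\subsection{Our Results}

Our first result settles the online rate in high dimension, up to a constant factor.

\begin{theorem}\label{thm:high}
For every $d\ge6$, we have $V^{\rm on}_T(d)=\Theta(T^{-2/d})$.
\end{theorem}

Below dimension six, the rate $T^{-1/3}$ can be beaten, though only by a limited amount.

\begin{theorem}\label{thm:low}
For every $d\le5$,
\[
c\,T^{-\frac{d+3}{3d+5}}/\log T\ \le\ V^{\rm on}_T(d)\ \le\ C\,T^{-0.34}.
\]
\end{theorem}

Both lower bounds use oblivious adversaries and allow arbitrary real forecasts. We do not close the gap in Theorem~\ref{thm:low}. Since $\Cv_d$ contains the constant function, the problem includes ordinary sequential calibration, whose exponent is itself known only to lie between $0.3621$ and $0.4289$ \citep{Z26}. For the batch problem we obtain the exact exponent in every dimension.

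\begin{theorem}\label{thm:batch}
For every $d\ge1$,
\[
V^{\rm batch}_T(d)=\widetilde\Theta\big(T^{-\frac{d+3}{3d+7}}+T^{-2/d}\big).
\]
The same upper bound is achievable for $\E[K(\pi_T)]$ online, when the pairs $(x_t,y_t)$ are i.i.d.\ from an unknown law.
\end{theorem}

The table lists the exponents $e$ in the rate $T^{-e}$. For $d\le2$, the limit $0.4289$ inherited from calibration is stronger than the one we prove.

\begin{center}
\begin{tabular}{l|cccccc}
Dimension $d$ & 1&2&3&4&5&$\ge6$\\\hline
Online, \citet{GMS25} & $1/3$&$1/3$&$2/7$&$1/4$&$2/9$&$2/(d+4)$\\
Online, achieved here & $0.34$&$0.34$&$0.34$&$0.34$&$0.34$&$2/d$\\
Online, cannot be exceeded & $1/2$&$5/11$&$3/7$&$7/17$&$2/5$&$2/d$\\
Batch, exact & $2/5$&$5/13$&$3/8$&$7/19$&$4/11$&$2/d$
\end{tabular}
\end{center}

Two consequences concern the method of \citet{GMS25}. With $m$ forecast values, their reduction pays $1/m$ for discretization and at least $\sqrt{m/T}$ for noise. The first term has only limited room for improvement.

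\begin{corollary}\label{cor:values}
Let $2\le m\le T/2$. An online forecaster that uses at most $m$ distinct values, even adaptively chosen ones, has worst-case expected error at least $c\,m^{-(d+3)/(d+1)}/\log m$. Hence any guarantee that includes a term $\sqrt{m/T}$ is $\widetilde\Omega(T^{-(d+3)/(3d+7)})$.
\end{corollary}

Their bounds also depend on the class only through its covering numbers, and this loses information.

\begin{corollary}\label{cor:entropy}
The class $\Cv_2$ and the class of all $1$-Lipschitz functions $[0,1]\to[-1,1]$ both have $\beta$-covering number $\exp(\Theta(1/\beta))$. Their batch rates are $\widetilde\Theta(T^{-5/13})$ and $\widetilde\Theta(T^{-2/5})$, respectively.
\end{corollary}

\paragraph{Comparison to earlier lower bounds.}
\citet{CLNR26a,CLNR26b} prove online and batch lower bounds of $\widetilde\Omega(T^{-1/3})$ using binary groups that change with $T$. Our upper bounds show that neither holds for $\Cv_d$ when $d\le5$. \citet{GT25} prove a batch lower bound of order $T^{-2/5}$ for deterministic predictors and the two groups $1$ and $x$. They leave a gap to their upper bound of $\tO(T^{-1/3})$. The case $d=1$ of Theorem~\ref{thm:batch} shows that randomized predictors attain $\tO(T^{-2/5})$ for these groups on $[0,1]$.

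\subsection{Our Techniques}

The error is the largest correlation between the residual $y-p$ and a product $s_p\,h(x)$ of a sign and a group. These products are the actions in the online linear-product optimization problem of \citet{GMS25}. We study their convex hull, and ask how many contexts a single element of it can put in order with margin $\gamma$. We call such an ordering a \emph{ladder}. The answer is $\gamma^{-(d+1)/2}$ up to logarithms (Section~\ref{sec:ladders}), which lies between the entropy $\gamma^{-d/2}$ of the class and the packing number $\gamma^{-d}$ of the cube.

\medskip\noindent{\bf Lower Bounds.}
On a ladder with $k$ rungs, forecasts must stay close to $k$ different conditional means, and so they collect noise at $k$ places. An online forecaster can try to cancel noise that it has already seen. We limit this by letting the adversary stop at an unknown time, so that the cancellation has to be paid for throughout the horizon.

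\medskip\noindent{\bf Upper Bounds.}
Theorem~\ref{thm:high} follows from standard chaining. For Theorem~\ref{thm:low}, we run sign-preservation strategies in small cubes of contexts that share one set of forecast values. For Theorem~\ref{thm:batch}, we observe that the places where rounding is costly form a ladder, so there are few of them. To use this, the grid must be adapted to the distribution of the forecasts, which in turn depends on the grid. We break the circle by first learning a proxy for the label that is valid for all grids at once.

\section{Further Related Work}

\noindent{\bf Calibration.}
\citet{QV21} introduced the sign-preservation game to prove lower bounds, and \citet{DDFGKO25} used a variant of it to beat $T^{-1/3}$. Section~\ref{sec:lowdim} adapts the latter reduction and uses the bound on the game due to \citet{Z26}. Grouping repeated requests by their rank within a run also appears in Zou's work. We use the minimax argument of \citet{H22} and the halfspace oracle of \citet{ABH11}.

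\medskip\noindent{\bf Multicalibration.}
The idea of forcing honest forecasts by writing thresholds as combinations of groups is due to \citet{CLNR26a,CLNR26b}. Our contribution here is to find the cost of doing so with convex functions, and to prove a converse. \citet{FP26} give a general reduction from multicalibration to online learning, and \citet{HMRZ26} refine the forecast grid adaptively. Our proxy is in the spirit of loss outcome indistinguishability \citep{GHKRW23}.

\medskip\noindent{\bf Entropy and Chaining.}
Let $\Ncov(\F,\beta)$ be the size of a smallest $\beta$-cover of $\F$ in the supremum norm. We use the theorem of \citet{B76} that $\log\Ncov(\Cv_d,\beta)=\Theta(\beta^{-d/2})$ as $\beta\to0$. Chaining with expert algorithms goes back to \citet{CL99}; see also \citet{GG15}.

\section{Ladders of Convex Functions}\label{sec:ladders}

In this section, we prove the two geometric lemmas behind the low-dimensional exponents.

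\subsection{Tests and Ladders}

For an index set $G$, let $\Theta(G)$ be the convex hull of the functions $(p,x)\mapsto s_p\,h(x)$ with $s\in[-1,1]^G$ and $h\in\Cv_d$. We call its elements \emph{tests} and write them as $\theta_p(x)$. Then
\begin{equation}\label{eq:dual}
K(\pi_T)=\sup_{\theta\in\Theta([0,1])}\frac1T\sum_t\theta_{p_t}(x_t)(y_t-p_t),
\qquad
K(Q,P)=\sup_{\theta\in\Theta(G)}\E[\theta_p(x)(y-p)].
\end{equation}

\begin{definition}[Ladder]
Let $0<\gamma\le1$. Contexts $z_1,\dots,z_k$ form a \emph{$\gamma$-ladder} if some $\theta\in\Theta([k+1])$ satisfies $\theta_j(z_i)\ge\gamma$ for $i\ge j$ and $\theta_j(z_i)\le-\gamma$ for $i<j$. They form a \emph{weak $\gamma$-ladder} if some $\theta\in\Theta([k])$ satisfies $\theta_j(z_j)\ge\gamma$ for all $j$ and $\theta_j(z_i)\le0$ for $i<j$.
\end{definition}

Every ladder is a weak ladder. We construct long ladders, and then show that even weak ladders cannot be much longer.

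\subsection{Constructing Long Ladders}

\begin{lemma}\label{lem:long}
For every $k\ge2$ there is a $\gamma$-ladder of length $k$ with $\gamma\ge c\,k^{-2/(d+1)}/\log k$.
\end{lemma}

\begin{proof}
An initial segment of a ladder is a ladder, so we may assume $k=q^{d+1}$ for an integer $q\ge2$. Index the rungs by pairs $(a,b)$ in lexicographic order, where $a\in\{0,\dots,q^2-1\}$ and $b\in\{0,\dots,q-1\}^{d-1}$. The context of $(a,b)$ is $(a/q^2,b/q)$.

Let $\sigma(e)=-1$ if the vector $e$ is nonzero and its first nonzero coordinate is negative, and let $\sigma(e)=1$ otherwise. For rungs $j=(a,b)$ and $i=(a',b')$, put
\[
\psi_j(z_i)=2(a'-a)+\sigma(b'-b),\qquad \psi_{k+1}(z_i)=-1.
\]
Then $\psi_j(z_i)\ge1$ for $i\ge j$ and $\psi_j(z_i)\le-1$ for $i<j$. It remains to show that $\psi$ agrees on the rungs with an element of $Cq^2\log q\cdot\Theta([k+1])$. The row $\psi_{k+1}$ and the term $2(a'-a)$ contribute $O(q^2)$ to this factor, because $\Cv_d$ contains the constant $1$ and the first coordinate.

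For the remaining term, extend $\sigma$ to $(\mathbb Z/2q\mathbb Z)^{d-1}$ by the formula
\[
\sigma(e)=1-2\sum_{l=1}^{d-1}\I\{e_1=\dots=e_{l-1}=0\}\,\I\{e_l\in\{-(q-1),\dots,-1\}\}.
\]
On $\mathbb Z/2q\mathbb Z$, the absolute Fourier coefficients sum to $1$ for the indicator of a point and to $O(\log q)$ for the indicator of an interval. Therefore
\[
\sigma(b'-b)=\sum_{\omega\in\{0,\dots,2q-1\}^{d-1}}\widehat\sigma(\omega)\,e^{-\mathrm i\pi\ip{\omega}{b/q}}\,e^{\mathrm i\pi\ip{\omega}{b'/q}},
\qquad \sum_\omega|\widehat\sigma(\omega)|=O(\log q).
\]
Taking real parts gives a combination, of total weight $O(\log q)$, of products $s_jf(x)$ with $|s_j|\le1$. Here $f(x)$ is the sine or cosine of $\pi\ip{(0,\omega)}{x}$. The value, gradient and Hessian of $f$ have norm at most $\Lambda=4\pi^2dq^2$. So both functions
\[
h_\pm(x)=\frac{\|x\|^2/2\pm f(x)/\Lambda}{d+1}
\]
belong to $\Cv_d$. Since $f=(d+1)\Lambda\,(h_+-h_-)/2$, each product is $O(q^2)$ times a test.
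\end{proof}

\subsection{Bounding the Length of Weak Ladders}

The key point is that all coordinates $\theta_j$ of a test become convex after adding one common function. This lets us assign disjoint sets of affine functions to the rungs and compare their measures.

\begin{lemma}\label{lem:short}
Every weak $\gamma$-ladder has length at most $C\gamma^{-(d+1)/2}$.
\end{lemma}

\begin{proof}
Write $\theta_j(x)=\E[s_jh(x)]$ for a finitely supported random pair $(s,h)$, and let $g=\E[h]$. Both $g$ and $g+\theta_j=\E[(1+s_j)h]$ are convex and $2$-Lipschitz. They therefore have subgradients of norm at most $2$ at every point of $\X$. Put $\varphi(x)=g(x)+\|x\|^2/2$.

Fix a rung $j$. There are vectors $a_0,a_1$ of norm at most $2+\sqrt d$ such that, for $\lambda\in\{0,1\}$ and all $x\in\X$,
\begin{equation}\label{eq:strong}
\varphi(x)+\lambda\theta_j(x)\ \ge\ \varphi(z_j)+\lambda\gamma+\ip{a_\lambda}{x-z_j}+\tfrac12\|x-z_j\|^2.
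\end{equation}
By averaging, \eqref{eq:strong} holds for every $\lambda\in[0,1]$ with $a_\lambda=(1-\lambda)a_0+\lambda a_1$. Let $A_j$ be the set of affine functions
\[
\ell(x)=\varphi(z_j)+\tau+\ip{w}{x-z_j}
\]
such that $0<\tau<\gamma/4$ and $\|w-a_\lambda\|^2\le\gamma/2$ for some $\lambda\in[1/2,1]$.

\medskip\noindent{\bf The sets are disjoint.}
For $\ell\in A_j$ and the corresponding $\lambda$, inequality \eqref{eq:strong} gives
\[
\ell(x)-\varphi(x)-\lambda\theta_j(x)\le\tau-\lambda\gamma+\tfrac12\|w-a_\lambda\|^2\le0 .
\]
Hence $\ell(z_i)\le\varphi(z_i)$ for all $i<j$, while $\ell(z_j)>\varphi(z_j)$. So $j$ is the first rung at which $\ell$ exceeds $\varphi$, and $\ell$ determines $j$.

\medskip\noindent{\bf Each set has large measure.}
Define the depth of $\ell$ as $\delta(\ell)=\max_{x\in\X}(\ell(x)-\varphi(x))$. On affine functions of positive depth, consider the measure with density $\delta^{-1/2}$ with respect to Lebesgue measure on slope and intercept. Let $D=\|a_1-a_0\|+\sqrt\gamma$. The slopes in $A_j$ fill the $\sqrt{\gamma/2}$-neighborhood of a segment of length $\|a_1-a_0\|/2$. Thus $A_j$ has Lebesgue measure at least $c\,\gamma\cdot\gamma^{(d-1)/2}D$. By \eqref{eq:strong} with $\lambda=0$, every $\ell\in A_j$ satisfies
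\[
0<\delta(\ell)\le\tau+\tfrac12\|w-a_0\|^2\le D^2.
\]
The factors of $D$ cancel, and the weighted measure of $A_j$ is at least $c\,\gamma^{(d+1)/2}$.

\medskip\noindent{\bf The total measure is bounded.}
All the sets $A_j$ lie in the region $\|w\|\le C$, $0<\delta\le C$. For a fixed slope, depth and intercept differ by a constant. So this region has weighted measure $O(\int_0^C\delta^{-1/2}\,d\delta)=O(1)$, and the lemma follows.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, we prove the lower bounds in all three theorems.

\subsection{The High-Dimensional Term}

We begin with the usual perturbation of a paraboloid.

\begin{lemma}\label{lem:bumps}
For every $d$, both $V_T^{\rm on}(d)$ and $V_T^{\rm batch}(d)$ are at least $c\,T^{-2/d}$.
\end{lemma}

\begin{proof}
Let $q=\lceil(2T)^{1/d}\rceil$ and $Z=\{1/q,\dots,1\}^d$. For $\xi\in\{\pm1\}^Z$, the function
\[
h_\xi(x)=\frac1{d+1}\max_{z\in Z}\Big\{\ip zx-\frac{\|z\|^2}2+\frac{\xi_z}{4q^2}\Big\}
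\]
belongs to $\Cv_d$. At $x\in Z$ the maximum is attained by $z=x$. Thus the test $(h_\xi-h_{-\xi})/2$ equals $\xi_z/(4(d+1)q^2)$ at each $z\in Z$.

Draw $\xi$ uniformly and give $z$ the label $y=(1+\xi_z)/2$. Then $\xi_z(y-p)=|y-p|$, which has expectation $1/2$ if the label of $z$ has not been seen. Online, present $T$ distinct points of $Z$. In the batch problem, take contexts uniform on $Z$, so that at least half of them are unseen. In both cases \eqref{eq:dual} gives expected error at least $c/q^2$.
\end{proof}

\subsection{Online Forecasting on a Ladder}

Suppose the rungs of a $\gamma$-ladder have label means $\mu_1<\dots<\mu_k$. To a forecast $p$, assign the coordinate $j(p)=1+|\{i:\mu_i<p\}|$ of the ladder's test. This defines an element of $\Theta([0,1])$, and
\begin{equation}\label{eq:honest}
\theta_{j(p)}(z_i)\,(\mu_i-p)\ \ge\ \gamma\,|\mu_i-p|\qquad\text{for all $i$ and $p$.}
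\end{equation}
Let $m_i=\frac14+\frac{2i-1}{4k}$. Partition $[0,1]$ into intervals $I_1,\dots,I_k$ according to the nearest $m_i$. Then $|p-m_i|\ge1/(4k)$ whenever $p\notin I_i$.

The \emph{cyclic adversary} visits the rungs in cyclic order. At rung $i_t$, it draws an independent Bernoulli label of mean $m_{i_t}$. Since $y_t$ is independent of $p_t$, \eqref{eq:dual} and \eqref{eq:honest} give
\begin{equation}\label{eq:cyclic}
\E[T\,K(\pi_T)]\ \ge\ \gamma\;\E\sum_t|m_{i_t}-p_t|.
\end{equation}

\begin{lemma}\label{lem:onlinelb}
If there is a $\gamma$-ladder of length $k$ with $k^3\le\gamma T$, then $V^{\rm on}_T(d)\ge c\,k^2/T$.
\end{lemma}

\begin{proof}
Consider a forecaster with $\E[T\,K(\pi_T)]\le R$ against every oblivious adversary, and run it against the cyclic adversary. Let $Z_t(i)=\sum_{s\le t}\I\{p_s\in I_i\}(y_s-p_s)$. We claim that
\begin{equation}\label{eq:anytime}
\E\sum_i|Z_t(i)|\le2R\qquad\text{for every }t\le T.
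\end{equation}
To see this, consider the adversary that follows the cyclic one until time $t$ and then always plays $y=1$. Against it, $Z_T(i)\ge Z_t(i)$. The constant group gives $\sum_i|Z_T(i)|\le T\,K(\pi_T)$. So the positive parts of the $Z_t(i)$ have expected sum at most $R$. Continuing with $y=0$ bounds the negative parts in the same way.

The horizon contains $\lfloor T/k^3\rfloor\ge1/(2\gamma)$ disjoint blocks of $k^3$ consecutive rounds. By \eqref{eq:cyclic}, one such block $B$ satisfies
\begin{equation}\label{eq:block}
\E\sum_{t\in B}|m_{i_t}-p_t|\le2R.
\end{equation}
We sort the noise in this block once by rung and once by forecast:
\[
M_i=\sum_{t\in B}\I\{i_t=i\}(y_t-m_{i_t}),\qquad
M_i'=\sum_{t\in B}\I\{p_t\in I_i\}(y_t-m_{i_t}).
\]
Each $M_i$ is a sum of $k^2$ independent centered Bernoulli variables of variance at least $3/16$, so $\E|M_i|\ge ck$. By \eqref{eq:block}, the expected number of rounds $t\in B$ with $p_t\notin I_{i_t}$ is at most $8kR$. Each such round contributes to two of the differences $M_i-M_i'$, with conditional variance at most $1/4$. Orthogonality of martingale increments gives $\sum_i\E(M_i-M_i')^2\le4kR$. By Cauchy--Schwarz, $\sum_i\E|M_i-M_i'|\le2k\sqrt R$.

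The increment of $Z_t(i)$ over $B$ equals $M_i'+\sum_{t\in B}\I\{p_t\in I_i\}(m_{i_t}-p_t)$. Applying \eqref{eq:anytime} at both ends of $B$, and then \eqref{eq:block}, we obtain
\[
4R\ \ge\ ck^2-2k\sqrt R-2R.
\]
Hence $R=\Omega(k^2)$.
\end{proof}

By Lemma~\ref{lem:long}, we may take $k$ of order $(T/\log T)^{(d+1)/(3d+5)}$. This proves the lower bound in Theorem~\ref{thm:low}.

\begin{proof}[Proof of Corollary~\ref{cor:values}]
Use the cyclic adversary with $k=2m$. On every transcript, at least half of the intervals $I_i$ contain no forecast. Their rungs account for at least $T/4$ rounds. So \eqref{eq:cyclic} gives $\E[K(\pi_T)]\ge\gamma/(16k)$, and Lemma~\ref{lem:long} gives the first claim. The second follows by balancing this bound against $\sqrt{m/T}$.
\end{proof}

\subsection{Learning on a Ladder}

\begin{lemma}\label{lem:batchlb}
If there is a $\gamma$-ladder of length $k\le T^{1/3}$, then $V_T^{\rm batch}(d)\ge c\min\{\gamma/k,\sqrt{k/T}\}$.
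\end{lemma}

\begin{proof}
Let $\Delta=\frac1{16}\sqrt{k/T}\le\frac1{16k}$, and draw $\xi\in\{\pm1\}^k$ uniformly. Under $P_\xi$, the context is a uniform rung $z_i$ and the label is Bernoulli with mean $\mu_i=m_i+\Delta\xi_i$. Let $w_i$ be the probability that the learned predictor $Q$ forecasts in $I_i$ at $z_i$, and let $\bar w$ be the average of the $w_i$. By \eqref{eq:honest},
\begin{equation}\label{eq:b1}
K(Q,P_\xi)\ge\gamma\,(1-\bar w)/(8k).
\end{equation}

The constant group gives $K(Q,P_\xi)\ge\sum_i|B_i|$, where
\[
B_i=\E_{P_\xi,Q}[(y-p)\,\I\{p\in I_i\}]=\Delta\xi_iw_i/k+B_i'.
\]
Here $B_i'$ is a function of $Q$ and of the signs other than $\xi_i$. Fix those signs, and let $L_\pm$ be the law of $Q$ given $\xi_i=\pm1$. The relative entropy between the two laws of the sample is at most $\frac Tk\cdot\frac{(2\Delta)^2}{3/16}=\frac1{12}$. By Pinsker's inequality, $L_+$ and $L_-$ are within $1/4$ in total variation. Since $|b+a|+|b-a|\ge2a$ for all real $a,b$, we have, conditionally on the other signs,
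\[
\E|B_i|\ \ge\ \frac\Delta k\int w_i\,\min(dL_+,dL_-)\ \ge\ \frac\Delta k\Big(\E[w_i]-\frac14\Big).
\]
Averaging and summing over $i$ gives $\E[K(Q,P_\xi)]\ge\Delta(\E[\bar w]-1/4)$. Use this if $\E[\bar w]\ge1/2$, and use \eqref{eq:b1} otherwise.
\end{proof}

Taking $k=\lfloor T^{(d+1)/(3d+7)}\rfloor$ and combining Lemmas~\ref{lem:long}, \ref{lem:bumps} and \ref{lem:batchlb} proves the lower bound in Theorem~\ref{thm:batch}.

\section{Improved Online Rates}\label{sec:online}

In this section, we prove the upper bounds in Theorems~\ref{thm:high} and \ref{thm:low}. We make no claim about running time.

\subsection{Dimension at Least Six}

We need two standard tools. The first combines chaining with multiplicative weights.

\begin{lemma}\label{lem:chain}
Let $\F$ be a class of functions with values in $[-1,1]$. For an integer $J\ge0$, put
\[
\rho=2^{-J}+T^{-1/2}\sum_{j=0}^J2^{-j}\sqrt{\log\big(2\Ncov(\F,2^{-j})\big)}.
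\]
Let $\nu_1,\dots,\nu_T$ be linear functionals with $|\nu_t(f)|\le\|f\|_\infty$.
\begin{enumerate}
\item[(a)] There is a deterministic rule that chooses $f_t$ from $\nu_1,\dots,\nu_{t-1}$ such that $\|f_t\|_\infty\le4$, $f_t\in(2J+1)\,{\rm conv}(\F\cup-\F)$, and
$\sup_{f\in\F}\sum_t\nu_t(f)\le\sum_t\nu_t(f_t)+O(T\rho)$.
\item[(b)] If the $\nu_t$ are adapted to a filtration and have conditional means $\bar\nu_t$ given the past, then
$\E\sup_{f\in\F}|\sum_t(\nu_t-\bar\nu_t)(f)|=O(T\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f^{(j)}$ be a nearest point to $f$ in a smallest $2^{-j}$-cover, and let $f^{(-1)}=0$. There are at most $\Ncov(\F,2^{-j})^2$ increments $f^{(j)}-f^{(j-1)}$. Their norms are at most $1$ for $j=0$ and at most $3\cdot2^{-j}$ otherwise. Run multiplicative weights on the increments of each level, and let $f_t$ be the sum of the $J+1$ weighted averages. Adding the regret bounds and using $\|f-f^{(J)}\|_\infty\le2^{-J}$ proves (a).

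For (b), apply (a) to the class $\F\cup-\F$ and the functionals $(\nu_t-\bar\nu_t)/2$. The rewards of the rule then have mean zero.
\end{proof}

We call the rule in (a) the \emph{auditor}, and always take $2^{-J}$ of order $\max\{T^{-1/2},T^{-2/d}\}$. For a finite set $G$, let $\F_G$ be the class of products $s_p\,h(x)$ with $s\in\{\pm1\}^G$ and $h\in\Cv_d$. Since $\log\Ncov(\F_G,\beta)=O(|G|+\beta^{-d/2})$, this class has
\begin{equation}\label{eq:rho}
\rho=O\big(\sqrt{|G|/T}+T^{-2/d}\big),
\end{equation}
with an extra factor $\log T$ when $d=4$.

The second tool is the halfspace oracle. Suppose $v<v'$ and $f(v)\ge0\ge f(v')$. Draw $p\in\{v,v'\}$ so that $\E f(p)=0$. Then, for every $y$,
\begin{equation}\label{eq:hedge}
\E[f(p)(y-p)]=\Pr(p=v)\,f(v)\,(v'-v)\le f(v)\,(v'-v).
\end{equation}

\begin{lemma}[\citealp{ABH11}]\label{lem:half}
Let $G\subset[0,1]$ be finite and nonempty, with all gaps of $G\cup\{0,1\}$ at most $\eta$. For every $f:G\to[-4,4]$, there is a distribution on $G$ such that $\E[f(p)(y-p)]\le4\eta$ for all $y\in[0,1]$.
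\end{lemma}

\begin{proof}
Play $\min G$ if $f(\min G)\le0$, or else $\max G$ if $f(\max G)\ge0$. If neither holds, \eqref{eq:hedge} applies to two adjacent points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Let $G=\{0,1/m,\dots,1\}$ with $m=\lceil T^{1/3}\rceil$. Run the auditor on $\F_G$ with $\nu_t(f)=f(p_t,x_t)(y_t-p_t)$, and draw $p_t$ by applying Lemma~\ref{lem:half} to $f_t(\cdot,x_t)$. Then
\[
\E[K(\pi_T)]=O\big(1/m+\sqrt{m/T}+T^{-2/d}\big),
\]
which is $O(T^{-2/d})$ for $d\ge6$. Lemma~\ref{lem:bumps} gives the matching lower bound.
\end{proof}

\subsection{Dimension at Most Five}\label{sec:lowdim}

To pass $T^{-1/3}$, we need rounding errors to cancel within small cubes of contexts. The following lemma achieves this, with one color for each cube. Its proof is in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Let $N\le k\le T$, with $k$ a power of two. In each round we receive a color $c_t\in[N]$ and a number $\mu_t\in(0,1)$ that is not a dyadic rational. There is a deterministic online choice of $p_t$, from a fixed finite set, that uses at most $2k+1$ distinct values and satisfies
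\[
\sum_t|\mu_t-p_t|\le\frac{2T}k,\qquad
\sum_{c,\,v}\Big|\sum_{t:\,c_t=c,\ p_t=v}(\mu_t-v)\Big|=O\big(Nk+TN^{1/7}k^{-1.116}\big).
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:low}]
Round contexts and labels to multiples of $1/T$, which changes the error by $O(1/T)$. Restrict forecasts to the finite set in Lemma~\ref{lem:round}. The game is now finite. By the minimax theorem, it suffices to respond to a known randomized adversary. We may therefore use the conditional mean of $y_t$ given the history and $x_t$. Let $\mu_t\in(0,1)$ be a non-dyadic number within $1/T$ of this mean.

Divide $\X$ into $N=r^d$ cubes of side $1/r$. Apply Lemma~\ref{lem:round}, with the cube of $x_t$ as its color. Split $y_t-p_t$ into the noise $y_t-\mu_t$ and the bias $\mu_t-p_t$.

For the noise, index the forecast values by their order of first use. The index of $p_t$ lies in $[2k+1]$ and is determined before $y_t$ is seen, so Lemma~\ref{lem:chain}(b) and \eqref{eq:rho} apply. For the bias, write $h(x_t)$ as the value of $h$ at the center of the cube plus a remainder of size at most $\sqrt d/r$. The two estimates of Lemma~\ref{lem:round} control these two parts. Altogether,
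\[
\E[K(\pi_T)]=O\Big(\sqrt{k/T}+T^{-2/5}+\frac1{rk}+\frac{Nk}T+N^{1/7}k^{-1.116}\Big).
\]
Take $k$ of order $T^{0.32}$ and $r$ of order $T^{0.02}$. Then $N=O(T^{0.1})$, and every term is $O(T^{-0.34})$.
\end{proof}

\section{The Optimal Batch Rate}\label{sec:batch}

In this section, we prove the upper bound in Theorem~\ref{thm:batch}. We use three independent samples of size $T$, which affects only constants. Round contexts to the grid $\X_T=\{0,1/T,\dots,1\}^d$, at a cost of $O(1/T)$. Covering numbers below refer to this finite domain. Put
\[
k=\lfloor T^{(d+1)/(3d+7)}\rfloor,\qquad \varepsilon=\sqrt{k/T}+T^{-2/d},
\]
and note that $k^{-1-2/(d+1)}=O(\varepsilon)$. Call $G\subseteq\{0,1/T,\dots,1\}$ a \emph{grid} if it contains $0$ and $1$ and has at most $3k+1$ points. The proxy will take values in $U=\{\frac{2i-1}{2T}:i\in[T]\}$, which is disjoint from every grid.

\subsection{Responding to a Test with a Proxy}

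Given a grid $G$, a test $\theta\in\Theta(G)$ and a proxy value $v\in U$, define
\[
a(v,x)=\max_{p\in G,\,p>v}\max\{\theta_p(x),0\},\qquad
b(v,x)=\max_{p\in G,\,p<v}\max\{-\theta_p(x),0\},
\]
and let $F_{G,\theta}=a-b$. The response below is a discontinuous function of $\theta$. However, its payoff depends on the label only through $F_{G,\theta}$, which is $2$-Lipschitz in $\theta$ for the supremum norm.

\begin{lemma}\label{lem:response}
Let $g<g'$ be the neighbors of $v$ in $G$. For every $x$, there is a distribution of $p\in G$ such that, for all $y$,
\[
\E[\theta_p(x)(y-p)]\le F_{G,\theta}(v,x)\,(y-v)+(g'-g)\,\theta_g(x)\,\I\{a(v,x)=b(v,x)=0\}.
\]
\end{lemma}

\begin{proof}
If $a=b=0$, then $\theta_g(x)\ge0\ge\theta_{g'}(x)$, and \eqref{eq:hedge} gives the claim. If exactly one of $a,b$ is positive, play its maximizer. If both are positive, mix the two maximizers so that $\E\,\theta_p(x)=a-b$, which is possible because $a-b\in[-b,a]$. In these last two cases $\E\,\theta_p(x)=F_{G,\theta}(v,x)$, and every point played has $\theta_p(x)(v-p)\le0$. Now write $y-p=(y-v)+(v-p)$.
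\end{proof}

We will make the first term small in expectation for all $G$ and $\theta$ at once. This requires a cover of the convex hull $\Theta(G)$, which we construct in Appendix~\ref{app:entropy}.

\begin{lemma}\label{lem:entropy}
For every grid $G$ and every $\beta\in[1/T,1]$, we have $\log\Ncov(\Theta(G),\beta)=\tO(k\beta^{-2}+\beta^{-d/2})$.
\end{lemma}

\subsection{The Learner and Its Analysis}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:batch}]
The learner has three steps, one for each sample.

\medskip\noindent{\bf Step 1: learning the proxy.}
Let $\F$ be the class of all functions $F_{G,\theta}$ on $U\times\X_T$. There are $\exp(O(k\log T))$ grids, and $\theta\mapsto F_{G,\theta}$ is $2$-Lipschitz. So $\F$ also satisfies the entropy bound of Lemma~\ref{lem:entropy}, and it has $\rho=\tO(\varepsilon)$.

Run the auditor on $\F$. Let $w_t(x)$ be the distribution on $U$ that Lemma~\ref{lem:half} gives for $f_t(\cdot,x)$, and set
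\[
\nu_t(f)=\E_{v\sim w_t(x_t)}[f(v,x_t)(y_t-v)].
\]
Then $\nu_t(f_t)\le4/T$. The \emph{proxy} at $x$ is a draw $v$ from $\frac1T\sum_tw_t(x)$. For a fresh pair $(x,y)\sim P$, define
\[
\Gamma=\sup_{G,\theta}\ \E_{x,y,v}[F_{G,\theta}(v,x)(y-v)]=\sup_{f\in\F}\frac1T\sum_t\bar\nu_t(f)\ \ge0.
\]
The two parts of Lemma~\ref{lem:chain} give $\E[\Gamma]=\tO(\varepsilon)$.

\medskip\noindent{\bf Step 2: choosing the grid.}
Draw proxy values for the second sample. Let $G$ consist of the points $\lfloor iT/k\rfloor/T$ for $0\le i\le k$, together with $v\pm\frac1{2T}$ for each empirical $(i/k)$-quantile $v$, $1\le i\le k$. This is a grid whose gaps have length at most $2/k$. A gap containing one of these quantiles has length $1/T$, and every other gap has empirical mass at most $1/k$. By the Dvoretzky--Kiefer--Wolfowitz inequality, all these other gaps have true proxy mass at most $3/k$, except with probability $2e^{-2T/k^2}=O(1/T)$. The exceptional event adds $O(1/T)$ to the expected error, so we assume it does not occur.

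We claim that for every $\theta\in\Theta(G)$, drawing the proxy and then responding as in Lemma~\ref{lem:response} gives
\begin{equation}\label{eq:value}
\E_{x,y,v,p}[\theta_p(x)(y-p)]\le\Gamma+\tO(\varepsilon).
\end{equation}
The first term of Lemma~\ref{lem:response} contributes at most $\Gamma$. For the second, write $G=\{g_1<g_2<\cdots\}$. Call $x$ \emph{consistent} with the gap $(g_j,g_{j+1})$ if $\theta_p(x)\ge0$ for all $p\le g_j$ and $\theta_p(x)\le0$ for all $p\ge g_{j+1}$. This is exactly the condition $a=b=0$ for $v$ in that gap. Let $\gamma_j$ be the largest value of $\theta_{g_j}(x)$ over consistent contexts, attained at $z_j$. Put $\gamma_j=0$ if there is no such context.

If $i<j$ and $z_i$ exists, then $g_j\ge g_{i+1}$, and so $\theta_{g_j}(z_i)\le0$. Hence, for every $\gamma>0$, the contexts $z_j$ with $\gamma_j\ge\gamma$ form a weak $\gamma$-ladder. By Lemma~\ref{lem:short}, the $r$-th largest $\gamma_j$ is $O(r^{-2/(d+1)})$. The second term of Lemma~\ref{lem:response} therefore contributes at most
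\[
\frac1T+\frac2k\cdot\frac3k\sum_j\gamma_j=\frac1T+O\big(k^{-1-2/(d+1)}\log k\big)=\tO(\varepsilon).
\]
This proves \eqref{eq:value}.

\medskip\noindent{\bf Step 3: learning the predictor.}
On the third sample, run the auditor on $\F_G$. Its action $f_t$, divided by $2J+1=O(\log T)$, lies in $\Theta(G)$. Let $Q_t$ be the response to this test from \eqref{eq:value}, and set $\nu_t(f)=\E_{p\sim Q_t(x_t)}[f(p,x_t)(y_t-p)]$. Output $Q=\frac1T\sum_tQ_t$. By Lemma~\ref{lem:chain}, \eqref{eq:rho} and \eqref{eq:value},
\[
\E[K(Q,P)]=\E\sup_{f\in\F_G}\frac1T\sum_t\bar\nu_t(f)
\le\E\,\frac1T\sum_t\bar\nu_t(f_t)+\tO(\varepsilon)=\tO(\varepsilon).
\]
This is the claimed batch rate.

For an i.i.d.\ stream, let $n$ range over powers of two. In rounds $n+1,\dots,2n$, use the predictor learned from the first $n$ rounds. Lemma~\ref{lem:chain}(b) bounds the difference between its transcript error and its population error on these rounds. Their expected unnormalized error is thus at most $n$ times the batch rate for $n$ samples, up to logarithms. Summing over $n$ gives the online statement.
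\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
The covering numbers are classical, and the rate for $\Cv_2$ is given by Theorem~\ref{thm:batch}. The Lipschitz class contains $\Cv_1$, which gives its lower bound. Its tests are $1$-Lipschitz in $x$, so the rungs of a weak $\gamma$-ladder are $\gamma$-separated and number $O(1/\gamma)$. The proof above used only the Lipschitz property, the entropy bound and the ladder bound. With entropy $O(1/\beta)$, it gives error $\tO(k^{-2}+\sqrt{k/T})$. Take $k=\lfloor T^{1/5}\rfloor$.
\end{proof}

\paragraph{Remaining questions.}
The adversarial exponent for $d\le5$ is open. The case $d=5$ stands out, since the two unrelated constructions in Lemmas~\ref{lem:bumps} and \ref{lem:onlinelb} both give $2/5$. By Corollary~\ref{cor:values}, reaching any exponent above $4/11$ there would require paying less than $\sqrt{m/T}$ for $m$ forecast values. It would also be useful to attain our rates in polynomial time.

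\appendix
\section{Missing Proofs from Section~\ref{sec:online}}\label{app:round}

The \emph{sign-preservation game with reuse} \citep{DDFGKO25} is played on $n$ ordered cells. A pointer requests an empty cell. A labeler may then remove minus signs to its left and plus signs to its right, and must write a sign in the cell. The pointer makes at most $m$ requests and may stop at any time. Let $S(n,m)$ be the smallest bound on the number of remaining signs that a deterministic labeler can guarantee.

\begin{theorem}[{\citealp[Theorem 2]{Z26}}]\label{thm:spr}
For all $n,m\ge1$, we have $S(n,m)\le2n^\alpha m^{6/7}$, where $\alpha=47/1750$.
\end{theorem}

These numerical values rely on computer-assisted checks. Any bound $O(n^\alpha m^{\alpha'})$ with $\alpha+\alpha'<1$, such as that of \citet{DDFGKO25}, gives an exponent above $1/3$ in Theorem~\ref{thm:low} by the same argument.

We first allow repeated requests. Suppose that each entry of a word over $[n]$ receives a sign. An entry \emph{survives} if it has sign $+$ and no later letter is smaller, or sign $-$ and no later letter is larger.

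\begin{lemma}\label{lem:signs}
Consider words over $[n]$ of length at most $m$ in which each letter occurs at most $u$ times. Signs can be assigned online so that $O(n^\alpha m^{6/7}u^{1/7})$ entries survive.
\end{lemma}

\begin{proof}
A \emph{run} is a maximal block of consecutive equal letters. The \emph{rank} of an entry is its position within its run. For each $j\ge0$ with $2^j\le u$, keep a board with cells $(i,e)$, where $i\in[n]$ and $e$ is an integer with $1\le|e|\le u/2^j$. Order the cells lexicographically.

Suppose a run of the letter $i$ reaches rank $2^j$ and is the $e$-th run of $i$ to do so. On board $j$, request $(i,-e)$ if the run is preceded by a smaller letter, and request $(i,e)$ otherwise. This cell has not been requested before. Give the labeler's sign to all entries of the run with rank in $[2^j,2^{j+1})$. Board $j$ receives at most $m/2^j$ requests.

A plus sign for the letter $i$ can be removed only by a later request to its left. Such a request comes from a smaller letter, or from a later run of $i$ that is preceded by a smaller letter. In both cases the entries carrying that sign do not survive. Minus signs are symmetric. By Theorem~\ref{thm:spr}, the number of surviving entries is at most
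\[
\sum_{j:\,2^j\le u}2^j\cdot2\,(2nu/2^j)^\alpha(m/2^j)^{6/7}=O(n^\alpha m^{6/7}u^{1/7}),
\]
since $\alpha<1/7$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $m=\lceil T/N\rceil$ and $u=\lceil T/k\rceil$. Give a color a new name after every $m$ occurrences. This leaves at most $2N$ colors, and can only increase the sum we wish to bound.

Maintain a partition of $[0,1]$ into dyadic intervals, starting with $k$ equal ones. For every color and every interval ever created, keep a \emph{plus account} at the left endpoint and a \emph{minus account} at the right endpoint. All balances start at zero. Using an account means forecasting its endpoint $p_t$ and adding $\mu_t-p_t$ to its balance. Round $t$ uses one account of color $c_t$, chosen as follows.
\begin{enumerate}
\item \emph{Correction.} If a plus account above $\mu_t$ has balance greater than $1$, or a minus account below $\mu_t$ has balance less than $-1$, use one such account.
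\item \emph{Placement.} Otherwise, let the current interval containing $\mu_t$ have length $1/n$. Append its position in $[n]$ to a word kept for the pair $(c_t,n)$. Use the account of this interval whose sign is given by Lemma~\ref{lem:signs}. Halve the interval once it has received $u$ placements, counted over all colors.
\end{enumerate}

There are at most $k$ halvings. Thus there are at most $3k$ intervals and $2k+1$ endpoints, all multiples of $1/(k2^k)$. Plus balances remain nonnegative and minus balances remain nonpositive. Placements increase the absolute balances by at most $T/k$ in total, and a correction decreases one of them by $|\mu_t-p_t|$. Hence $\sum_t|\mu_t-p_t|\le2T/k$.

Consider a plus account for an interval of length $1/n$. Whenever a smaller letter is appended to its word, the account lies above $\mu_t$ and no correction is available. Its balance is then at most $1$. All placements into the account after the last such time (or all of them, if there is no such time) are surviving entries, and each adds at most $1/n$. The same reasoning applies to minus accounts. By Lemma~\ref{lem:signs}, the final absolute balances sum to at most
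\[
12Nk+2N\sum_{n\in\{k,2k,4k,\dots\}}\frac1n\,O(n^\alpha m^{6/7}u^{1/7})
=O\big(Nk+TN^{1/7}k^{\alpha-8/7}\big).
\]
This bounds the second sum in the lemma, and $\alpha-8/7=-1.116$.
\end{proof}

\section{Missing Proofs from Section~\ref{sec:batch}}\label{app:entropy}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
We apply Maurey's sampling argument at each scale. Write $\theta_p(x)=\E[s_ph(x)]$ with $s\in\{\pm1\}^G$. Let $L=O(\log T)$ be the least integer with $2^{-L}\le\beta/4$. As in Lemma~\ref{lem:chain}, every $h\in\Cv_d$ is within $\beta/4$ of a sum $\sum_{j=0}^Lh^{[j]}$ of increments. Here $\|h^{[j]}\|_\infty\le3\cdot2^{-j}$, and $h^{[j]}$ ranges over a set of size $\exp(O(2^{jd/2}))$.

By Hoeffding's inequality and a union bound over $G\times\X_T$, the function $\E[s_ph^{[j]}(x)]$ is uniformly within $\beta/(4(L+1))$ of an average of $n_j=\tO(4^{-j}\beta^{-2})$ products $s_ph^{[j]}(x)$. Summing these averages over $j$ approximates $\theta$ within $\beta/2$. The logarithm of the number of possible sums is at most
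\[
\sum_{j=0}^Ln_j\cdot O\big(k+2^{jd/2}\big)=\tO\big(k\beta^{-2}+\beta^{-d/2}\big).
\]
For each sum that is within $\beta/2$ of a test, keep one such test. These tests form a $\beta$-cover.
\end{proof}

\end{document}
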